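# On deterministic optimization in fixed dimension: a nearly optimal constant of proportionality for rational input

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $\varepsilon>0$, we solve a linear program with $n$ constraints in $d$ variables and $L$-bit rational coefficients deterministically, in
$$O(d^{1+\varepsilon}n)+2^{d^{O(1)}}L^{1+\varepsilon}$$
arithmetic operations. Once $n$ exceeds the second term, the constant of proportionality is within a factor $O(d^\varepsilon)$ of the cost of reading a constraint. The best published constant for a deterministic linear-time algorithm is $d^{(1/2+o(1))d}$, and Clarkson's randomized algorithm has $d^2$. The bound extends to LP-type problems whose violation test is linear in $d$ rational parameters of the constraint. For arbitrary real coefficients the algorithm is still correct, but the worst-case bound is not improved.

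**Keywords:** linear programming, LP-type problem, derandomization, point location, rectangular matrix multiplication

## 1 Introduction

In *linear programming* one minimizes a linear function over the intersection of $n$ halfspaces in $R^d$. For fixed $d$ this takes linear time. Our subject is the coefficient of $n$ in the running time when $n$ is much larger than $d$. We work on the real RAM, where the four arithmetic operations and comparisons have unit cost and there is no floor function.

A recent manuscript [Ope26] gives a strongly polynomial algorithm, and [LTF26] reduces its cost to $O(dn^2+n^{50})$ in our notation. These bounds are far from linear in $n$. The randomized interior point method of [BLSS20] is nearly linear in $nd$ for large $n$, but that term is multiplied by the number of bits of accuracy.

The first linear-time algorithm is Megiddo's [Meg84]. Clarkson [Cla95] gave a randomized one whose expected time has leading term $O(d^2n)$. Chazelle and Matoušek [CM92] derandomized it in time $d^{(7+o(1))d}n$, and remarked on the difficulty of matching the randomized bounds. The exponent $7$ was lowered to $5$ by the methods of [BCM99], and Chan [Cha18] reached $O(d)^{d/2}(\log d)^{3d}n$.

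We give a deterministic algorithm with leading term $O(d^{1+\varepsilon}n)$, which is smaller even than Clarkson's. This is nearly optimal, since the input has about $dn$ numbers. The coefficients are assumed to be *$L$-bit rationals*, that is, fractions whose numerators and denominators have at most $L$ bits. The precision affects only an additive term $2^{d^{O(1)}}L^{1+\varepsilon}$. Thus for $n\ge2^{d^{O(1)}}$ the time is $O(d^{1+\varepsilon}n)$, even if each number has $n^{1-\varepsilon}$ bits. We claim no improvement for small $n$, or in the worst case over all real inputs.

Like the main theorem of [CM92], our result is stated for LP-type problems. We replace the subsystem oracle of that paper by a stronger assumption, a linearization of the violation test, which holds in all of its applications. For extremal ellipsoids with rational data, the constant drops from $d^{O(d^2)}$ to $d^{2+\varepsilon}$.

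Section 2 locates many vectors in an arrangement of polynomially many hyperplanes, at an amortized cost of $d^{1+\varepsilon}$ operations each. The closest earlier work is that of Hopkins, Kane, Lovett and Mahajan [HKLM20], building on [KLM18]. They obtain randomized decision trees with about this many linear queries, and they too infer signs from approximate ratios. We need a deterministic procedure, and we must pay for the arithmetic inside the queries. Section 3 combines point location with the reweighting method of [CW89, Mat92], applied to a continuous family of hyperplanes. Section 4 uses the result in Clarkson's algorithm, and Section 5 gives applications.

Throughout, $0<\varepsilon\le1/2$ is fixed. Constants in $O()$, including those in exponents, may depend on $\varepsilon$ but not on $d,n,L$. *Polynomial* means $d^{O(1)}$, and logarithms are binary. By adding zero coordinates we may assume that $d$ exceeds any given constant.

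## 2 Locating many vectors in an arrangement

A *form* is a linear function on $R^d$. A *cell* is the solution set of at most $d^3$ homogeneous linear inequalities, strict or weak. A form *crosses* a cell if its sign ($-$, $0$ or $+$) is not constant there. We use two known results.

**(A)** [LR83, HP98] For every $\varepsilon>0$ there is an integer $k$ such that a $d\times d$ matrix and a $d\times d^k$ matrix can be multiplied in $O(d^{k+1+\varepsilon})$ operations. Hence $m\ge d$ forms can be evaluated on $N$ vectors in time $O(md^\varepsilon(N+d^k))$.

**(B)** [Ren92] The sign vectors attained by $s$ real polynomials of degree at most $e$ in $v$ variables, where $s,e\ge2$, can be listed in $(se)^{O(v)}$ operations. The same bound holds for their number.

We process $N$ vectors together and keep them in *classes*, initially a single one. Each vector has *private* numbers and each class has *shared* numbers. A *step* performs the same arithmetic operation or comparison for every member of a class. A comparison splits the class into at most three classes, which continue independently. The *cost* of a procedure is the largest number of steps that a vector undergoes.

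Between steps, a class may spend time $2^{d^{O(1)}}$ on its shared numbers and on the private numbers of one member, its *representative*. A procedure of polynomial cost $c$ creates at most $3^c$ classes, so it runs in time $O(cN)+2^{d^{O(1)}}$.

Suppose that each vector has private numbers $y_1,\dots,y_m>0$, where $m=O(d\log d)$, and put $\ell_i=\log y_i$. Logarithms are only notation: we store their exponentials. Comparing rational multiples of two logarithms, with polynomial numerators and denominators, costs $O(\log d)$ by repeated squaring. A *cut* is a function $f(\ell)=\ell_i-\ell_j-c$ with $i\ne j$ and a shared *threshold* $c$. We regard it as an edge $ij$ on the vertex set $\{1,\dots,m\}$.

Let $g_1,\dots,g_m$ be shared vectors and put $u_i=g_i/y_i$. If the index set $I$ gives a basis of their span, write $g_i=\sum_{j\in I}t_{ij}g_j$. The coefficients of the $u_i$ in this basis form the *tableau* $(t_{ij}y_j/y_i)_{i\notin I,\,j\in I}$. We call $I$ a *$\kappa$-basis* if all entries have absolute value at most $\kappa$; this is the barycentric spanner of [AK04]. By Cramer's rule, a basis of maximum volume is a $1$-basis. Let $\Gamma_I$ consist of the cuts $\ell_i-\ell_j-\log|t_{ij}|$ with $i\notin I$, $j\in I$ and $t_{ij}\ne0$. Such a cut is at least $-\log\kappa$ exactly when its entry has absolute value at most $\kappa$.

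Our first aim is to find a $2$-basis at nearly linear cost. There are exponentially many thresholds, but they have few orders of magnitude. A related count for minors appears in [Ope26]; see [LTF26, Section 4.2].

**Lemma 2.1** *Let $g$ be a real matrix with $m\ge2$ rows and at most $m$ columns. Consider the numbers $\log|P/R|$, where $P$ and $R$ are products of at most $m^2$ nonzero maximal minors of $g$. Those that are at least $1/(2m)$ can be covered by $O(m^2\log m)$ intervals of the form $[t,2t]$.*

**Proof:** The numbers below $1$ need $O(\log m)$ intervals. Covering the others greedily gives a sequence $c_k=\log|P_k/R_k|$, $k=1,\dots,s$, with $c_1\ge1$ and $c_{k+1}\ge2c_k$. Its subset sums differ pairwise by at least $1$.

For $A\subseteq\{1,\dots,s\}$, view $W_A=\prod_{k\in A}P_k\prod_{k\notin A}R_k$ as a polynomial in the matrix entries. At $g$, the absolute values of these $2^s$ polynomials differ pairwise by factors of at least $2$. Hence the $2^{2^s}$ sums of subfamilies of the $W_A$ are distinct polynomials.

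Each sum has at most $m^2$ variables, degree at most $sm^3$, and integer coefficients of absolute value at most $2^{s+sm^4}$. Therefore $2^s\le(sm^3+1)^{m^2}(s+sm^4+2)$, and $s=O(m^2\log m)$. □

Fix $\delta>0$ with $(4/\delta)(3\delta)^{1+\varepsilon}\le1/2$. Then the recurrence
$$C(m)\le(4/\delta)\,C(3\delta m)+O(m^{1+\varepsilon}\log^2d),\tag{1}$$
with $C(m)=O(\log^2d)$ for $m<2/\delta$, gives $C(m)=O(m^{1+\varepsilon}\log^2d)$. The next lemma supplies the subproblems.

**Lemma 2.2** *Let $m\ge2/\delta$. Suppose that we are given either*

*(a) one set $\Gamma$ of polynomially many cuts, and $\tau=0$; or*

*(b) the sets $\Gamma=\Gamma_I$ for all bases $I$ of shared vectors $g_1,\dots,g_m$, and $\tau=1$.*

*At cost $O(m\log^2d)$ we can split the class so that the following holds in each part, with representative $\ell$, for each given $\Gamma$. We can find a set $Z$ of at most $\delta m$ indices, and divide the other indices into at most $1/\delta+1$ groups of size at most $2\delta m$, so that every $f\in\Gamma$ joining two different groups satisfies*
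$$f(\ell)\ge0\ \Longrightarrow\ f(\ell')\ge-\tau\ \text{ for all members }\ell'.\tag{2}$$

**Proof:** In a graph with nonnegative edge weights, the *bottleneck distance* of two vertices is the minimum, over the paths joining them, of the largest weight on the path. It is $0$ for equal vertices and $\infty$ if there is no path. It satisfies the ultrametric inequality, and a minimum spanning forest determines it.

*Probing.* A *candidate* is a pair $(F,\Pi)$ such that:

- $F$ is a forest of cuts from one of the sets $\Gamma$;
- $\Pi$ is a set of at least $\delta^2m^2/4$ unordered pairs of indices, each joined by a path in $F$;
- for some two weighted forests on $\{1,\dots,m\}$, the set $\Pi$ consists of the pairs whose bottleneck distance is smaller in the first than in the second.

In the last condition only the order of the weights matters, so there are $d^{O(m)}$ candidates. For $ij\in\Pi$ with $i<j$, a signed sum of the cuts along the path in $F$ gives a cut $f_{F,ij}=\ell_i-\ell_j-c_{F,ij}$.

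At first all candidates are alive. By averaging, some pair $ij$ lies in $\Pi$ for at least a $\delta^2/2$ fraction of the live candidates. Let $c$ be the median of their thresholds $c_{F,ij}$, and test the sign of the *probe* $e=\ell_i-\ell_j-c$. If $e\ge0$, kill those of them with $c_{F,ij}\le c$; otherwise kill those with $c_{F,ij}\ge c$. After $O(m\log d)$ probes no candidate is alive. Thus, for every member $\ell$:

$(*)$ each candidate $(F,\Pi)$ has a pair $ij\in\Pi$ carrying a probe $e$ with $|e(\ell)|\le|f_{F,ij}(\ell)|$.

Add the probes $\ell_i-\ell_1$, $i>1$, and sort all probes by absolute value. The members of a class now have a common minimum spanning tree of probes. Let $b(i,j)$ be the bottleneck distance for the weights $|e(\ell)|$. Every given cut $f$ on $ij$ can be written as
$$f=c_f+\sum\pm e,$$
where the sum runs over the tree path from $i$ to $j$ and $c_f$ is shared.

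*Measuring the tree.* Put $\tau_0=\tau/(2m)$. Form a shared list of polynomial length that contains $\tau_0$ and, for every $c_f$ with $|c_f|>\tau_0$, a number $t$ with $mt\le|c_f|\le2mt$. In case (a) there are only polynomially many $c_f$. In case (b), each $c_f$ is a signed sum of at most $m^2$ thresholds. Each threshold is the logarithm of the absolute ratio of two maximal minors, so Lemma 2.1 provides the list.

Merge the $m-1$ numbers $|e|$ of the tree into the list by binary search. For neighbours $u\le v$ with $v>0$, at least one of them private, find $\lfloor Ku/v\rfloor$ by binary search, where $K$ is a large polynomial. The cost so far is $O(m\log^2d)$.

Any ratio $u/v\le1$ in the merged list is zero throughout the class or is a product of polynomially many ratios of neighbours. So for suitable $K$ it varies by at most $1/(4m^2)$ within a class.

We claim that (2) holds for a cut $f$ on $ij$ whenever $|f(\ell)|\ge b/m$, where $b=b(i,j)$. Assume $f(\ell)\ge b/m$, and let $b'$ be the bottleneck distance for $\ell'$. It is attained on the same edge as $b$. There are three cases.

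- If $b\le\tau_0$, then $b'\le\tau_0$, so $|f(\ell)-f(\ell')|\le2m\tau_0=\tau$.
- If $b>\tau_0$, $|c_f|>\tau_0$, and the number $t$ listed for $c_f$ is at least $b$, then also $t\ge b'$. Both $f(\ell)$ and $f(\ell')$ then have the sign of $c_f$.
- Otherwise $b>\tau_0$, and $c_f=\gamma t$ for a listed $t\le b$ and some $|\gamma|\le2m$. Then $|f(\ell)/b-f(\ell')/b'|\le3m/(4m^2)<1/m$, so $f(\ell')>0$.

*Decomposing the rest.* Let $\Gamma'$ consist of the cuts $f\in\Gamma$, on any pair $ij$, with $m|f(\ell)|<b(i,j)$. Give them the weights $m|f(\ell)|$. Let $\beta$ be their bottleneck distance and $F$ a minimum spanning forest, and put
$$\Pi=\{ij:\beta(i,j)<b(i,j)\}.$$
For $ij\in\Pi$ and any probe $e$ on $ij$, we have $|f_{F,ij}(\ell)|\le\beta(i,j)<b(i,j)\le|e(\ell)|$. By $(*)$, the pair $(F,\Pi)$ is not a candidate, and hence $|\Pi|<\delta^2m^2/4$. Let $Z$ be the set of vertices of degree at least $\delta m/2$ in $\Pi$. Then $|Z|\le\delta m$.

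Take an edge $ij$ of $\Gamma'$ with $i,j\notin Z$, and the ball $B=\{k:\beta(i,k)\le\beta(i,j)\}$. For $k\in B$,
$$\max\{\beta(i,k),\beta(j,k)\}\le\beta(i,j)<b(i,j)\le\max\{b(i,k),b(j,k)\}.$$
So $ik$ or $jk$ lies in $\Pi$, and $|B|<\delta m$. Two balls of an ultrametric are nested or disjoint. Hence every component of $\Gamma'-Z$ has fewer than $\delta m$ vertices. Packing the components greedily gives the groups. □

**Lemma 2.3** *Given polynomially many cuts, at cost $O(m^{1+\varepsilon}\log^2d)$ we can split the class and record, for each part and each cut $f$, one of the inequalities $f\ge0$, $f\le0$ that holds throughout the part.*

**Proof:** For $m<2/\delta$, use binary search on each pair of indices. Otherwise close the set of cuts under negation and apply Lemma 2.2(a). This settles the cuts between different groups. Then recurse on the union of $Z$ with each group, and apply (1). □

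Put $\zeta=1/(20m^2)$.

**Lemma 2.4** *Let $A,A'$ be matrices of equal size, with at most $m$ columns, whose entries differ by at most $\zeta$. Suppose that all unit vectors occur among the rows of $A$. If $J$ is a $\kappa$-basis for the rows of $A$, where $1\le\kappa\le2$, then it is a $(\kappa+1)$-basis for the rows of $A'$.*

**Proof:** Let $A_J$ be the square submatrix with rows $J$. The entries of $A_J^{-1}$ are coefficients of unit vectors, so they are at most $2$ in absolute value. Hence $M=A'A_J^{-1}$ differs entrywise from $AA_J^{-1}$ by at most $2m\zeta$.

In particular, $M_J$ is the identity plus a matrix $Y$ with entries of absolute value at most $2m\zeta$, and it is invertible. The coefficient matrix $X=MM_J^{-1}$ for $A'$ satisfies $X=M-XY$. Its largest absolute entry $\xi$ therefore obeys $\xi\le\kappa+0.1+0.1\xi$, which gives $\xi\le\kappa+1$. □

**Lemma 2.5** *At cost $O(m^{1+\varepsilon}\log^2d)$ we can split the class and find, in each part, a set that is a $2$-basis of $u_1,\dots,u_m$ for all members.*

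**Proof:** For $m<2/\delta$, test all tableaux. Otherwise we use recursion and two observations.

*Duality.* Let $g_1^*,\dots,g_m^*$ be the rows of a matrix whose columns form a basis of the linear dependences among the $g_i$. Consider the instance $u_i^*=y_ig_i^*$. Its bases are the complements of the original bases $I$, and $g_j^*=-\sum_{i\notin I}t_{ij}g_i^*$ for $j\in I$. Corresponding tableaux are thus negative transposes of each other.

*Repair.* Let $k=\lceil\delta m\rceil$. Suppose that a tableau has polynomially bounded entries outside at most $k$ known rows. We claim that at most $1/\delta+1$ recursive calls, on at most $2k$ vectors each, give a $d^{O(1)}$-basis.

Keep only the basis and the exceptional vectors. The dual of this smaller instance has rank at most $k$. Scan its vectors $k$ at a time, always replacing the current basis and the new vectors by a $2$-basis for them. Each call multiplies the bound on the coefficients of earlier vectors by at most $2k$, and there are $O(1)$ calls. We get a $d^{O(1)}$-basis of the dual, and hence of the kept vectors. The discarded vectors are combinations of kept ones with polynomially bounded coefficients, so the claim follows.

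Now apply Lemma 2.2(b), choose a $1$-basis $I$ for the representative, and take $Z$ and the groups for $\Gamma_I$. By (2), for every member, the entries joining different groups have absolute value at most $2$. Put $J=Z\cap I$ and work modulo the span of the $g_j$, $j\in J$.

Let the rows of $A'$ be the coordinates of the $u_i$, $i\notin Z$, in the basis $I\setminus J$, with the rows $i\notin I$ multiplied by $\zeta/2$. Let $A$ be $A'$ with the entries joining different groups set to zero. Then $A$ is block diagonal. Up to a scaling of columns, which does not affect $\kappa$-bases, each block is an instance of our problem with at most $2\delta m$ vectors.

Solve the blocks recursively. The union of their $2$-bases is a $3$-basis for $A'$ by Lemma 2.4. It is therefore a $(6/\zeta)$-basis for the $u_i$, $i\notin Z$, in the quotient.

In the quotient, only the rows of $Z\setminus I$ can now have large entries. Repair them. Adding $J$ gives a basis of the original instance whose tableau is polynomially bounded outside the columns of $J$. These columns are rows of the dual tableau. Repairing the dual yields a $\kappa$-basis of the original instance with $\kappa=d^{O(1)}$. The exponent depends only on $\delta$, because every recursive call returns a $2$-basis.

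Finally, use Lemma 2.3 to compare the absolute value of each nonzero entry with the positive multiples of $\zeta$ up to $\kappa+1$. The signs of the entries are shared, so the tableaux within a class now agree to within $\zeta$. By Lemma 2.4, a $1$-basis for the representative is a $2$-basis for all members.

We made at most $3(1/\delta+1)\le4/\delta$ calls of size at most $3\delta m$, so (1) applies. □

**Theorem 2.6** *Let $X$ be a set of polynomially many forms. In deterministic time $O(d^{1+\varepsilon}N)+2^{d^{O(1)}}$, we can partition $N$ real vectors into $2^{d^{O(1)}}$ classes and enclose each class in a cell that no form of $X$ crosses.*

**Proof:** We proceed in rounds. In a given class, let $X'$ be the set of forms not yet settled. Say that a linearly independent set $I\subseteq X'$ *controls* $x$ at the vector $a$ if
$$x=\sum_{h\in I}\lambda_hh\quad\text{with}\quad|\lambda_hh(a)|\le2|x(a)|\ \text{ for all }h\in I.$$
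For fixed $I$, the set of uncontrolled forms in $X'$ depends only on the signs at $a$ of the forms $2x\pm\lambda_hh$. By (B), there are $d^{O(d)}$ such sets over all $I$ and $a$, and we can list them. The greedy algorithm finds a set $R\subseteq X'$ of size $O(d\log d)$ that meets each of these sets having more than $|X'|/2$ elements. This plays the role of uniform row sampling in [CLM+15].

Evaluate the forms of $R$ on the class using (A), and split by their signs. Let $I_0$ be a basis of the forms of $R$ that vanish on the class. Apply Lemma 2.5 to the other forms of $R$, taken modulo the span of $I_0$, with $y_h=|h(a)|$. Call the result $I_1$. At every member, $I=I_0\cup I_1$ controls all of $R$. By the choice of $R$, it controls at least half of $X'$.

For each $x\in X'$ in the span of $I$, and all distinct $h,h'\in I_1$ with nonzero coefficients, compare
$$|\lambda_hh(a)|\,/\,|\lambda_{h'}h'(a)|$$
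with the positive multiples of $1/(4d)$ up to $2$, using Lemma 2.3. Let $\Delta$ be the cone defined by the signs of the forms in $I$ and by the recorded inequalities. Given the signs, these inequalities are linear. Only the strongest one for each ordered pair $h,h'$ is needed, so $O(d^2)$ inequalities define $\Delta$.

Let $x$ be controlled at the representative $a$. If $\lambda_h=0$ for all $h\in I_1$, then $x$ vanishes on $\Delta$. Otherwise let $\lambda_{h'}h'(a)$ be its term of largest absolute value. On $\Delta$, the ratio of any other term to this one stays within $1/(4d)$ of its value at $a$. Hence $x/|\lambda_{h'}h'|$ stays within $1/4$ of its value at $a$, which has absolute value at least $1/2$. So $x$ has constant sign on $\Delta$, and we declare it settled.

After $O(\log d)$ rounds all forms are settled. The intersection of the cones from these rounds is defined by $O(d^2\log d)\le d^3$ inequalities. The work per vector is $d^{1+\varepsilon}\log^{O(1)}d$, and running the procedure with $\varepsilon/2$ absorbs the logarithms. □

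## 3 Computing approximations for halfspaces

A multiset $S$ is a *$(1/r)$-approximation* for a set system if each set contains the same fraction of $S$ as of the ground set, up to an error of $1/r$. A *subsystem oracle of dimension $v$* lists the traces of the system on any $s$ elements, of which there must be $O(s)^v$, in time $O(s)^{v+1}$.

**(C)** [CM92, Theorem 2.3] Given such an oracle and $r\ge2$, a $(1/r)$-approximation of size $O(vr^2\log(vr))$ for $s$ elements can be computed deterministically in time $(vr)^{O(v)}s$.

This extends to weighted elements: scale the total weight to a large multiple of $rs$, and replace each element by as many copies as its weight, rounded up.

Whether a form $x$ crosses a cell can be read off from the signs of the $d\times d$ determinants formed from $x$, the forms defining the cell, and the coordinate forms. Indeed, these signs determine which sign vectors the forms attain [BLS+99]. By (B), we therefore have subsystem oracles of polynomial dimension both for sets of forms crossing a cell and for sets of cells crossed by a form.

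For a partition into classes enclosed in cells, let $\mathrm{cr}(x)$ be the total size of the classes whose cells $x$ crosses.

**Lemma 3.1** *Let $r\ge2$ be polynomial. Let $\mu$ be the uniform probability measure either on a set of $2^{d^{O(1)}}$ forms, or on all forms with coefficients in $[-1,1]$. Given $N$ real vectors and an integer $T$ with $2\le T\le N$, we can partition the vectors into $2^{d^{O(1)}}T$ classes enclosed in cells so that*
$$\mu\{x:\mathrm{cr}(x)>10N/r\}<2^{-T/r}.$$
*This takes deterministic time $O(d^{1+\varepsilon}N)+T(2\log T)^{d^{O(1)}}$.*

**Proof:** Divide the vectors into $T$ nonempty batches of size at most $2N/T$, and partition the batches one after another. Let $\phi_t(x)$ be the fraction of batch $t$ lying in classes whose cells $x$ crosses. It is a weighted count of crossed cells, with total weight $1$.

We maintain a compressed version $\Psi$ of the sum of the $\phi_t$ found so far, initially zero. It is a sum of blocks. Each new $\phi_t$ is a block of level $0$. Whenever two blocks have level $j-1$, we merge them into one of level $j$ and total weight $2^j$. We then use (C) to replace its cells by a $1/(r\log T)$-approximation of the same total weight.

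Such a replacement changes $\Psi$ pointwise by at most $2^j/(r\log T)$. There are at most $T/2^j$ replacements at level $j$, so all the changes add up to at most $T/r$. At any time, $\Psi$ involves only $(2\log T)^{d^{O(1)}}$ cells.

Before treating a batch, let $\nu$ be the probability measure proportional to $2^\Psi\mu$. We construct a set $X$ of polynomially many forms with the following property: if no form of $X$ crosses a cell, then the forms that do cross it have $\nu$-measure at most $1/r$.

Let $\nu'$ be the probability measure proportional to $2^{\lfloor\Psi\rfloor}\mu$. Its weights are found by binary search and repeated squaring, and $\nu\le2\nu'$. If $\mu$ has finite support, take for $X$ a $1/(4r)$-approximation of $\nu'$, using (C).

If $\mu$ is continuous, we first discretize $\nu'$. The determinants described above are affine in $x$. So $\Psi$ is constant on each open region of an arrangement of $(2\log T)^{d^{O(1)}}$ hyperplanes. Subdivide the regions within the cube barycentrically, and distribute the measure of each simplex evenly over the points of a grid in its interior.

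A grid of $2^{d^{O(1)}}$ points approximates the relative volume of every convex subset of a simplex to within $1/(12r)$. To see this, map the simplex affinely to the standard one. Only grid cubes meeting a boundary cause error, and their total volume is at most $2^{O(d)}$ times the spacing.

The forms not crossing a nonempty cell make up three convex sets, one for each sign. So the discretization changes the measure of the crossing forms by at most $1/(4r)$. A $1/(4r)$-approximation of the weighted grid points again serves as $X$. In both cases the construction takes time $(2\log T)^{d^{O(1)}}$.

Partition the batch by Theorem 2.6 with this $X$. Then $\int\phi_t\,d\nu\le1/r$. Since $2^\phi\le1+\phi$ on $[0,1]$, adding $\phi_t$ to $\Psi$ multiplies $\int2^\Psi d\mu$ by at most $1+1/r\le2^{2/r}$. The replacements multiply this integral by at most $2^{T/r}$ in total.

At the end, $\Phi=\sum_t\phi_t$ exceeds $\Psi$ by at most $T/r$, and so $\int2^\Phi d\mu\le2^{4T/r}$. If $\mathrm{cr}(x)>10N/r$, then $\Phi(x)>5T/r$. Markov's inequality completes the proof. □

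For a given collection of vectors, let $V(x)$ be the set of those $a$ with $x(a)<0$. The next theorem is the only place where the precision of the input matters.

**Theorem 3.2** *Let $r\ge2$ be polynomial. There is $N_0=2^{d^{O(1)}}$ such that, given $N\ge N_0$ real vectors, we can select polynomially many of them in deterministic time $O(d^{1+\varepsilon}N)$ with the following guarantee. If the coordinates are $L$-bit rationals with $L\le N^{1-\varepsilon}$, the selection is a $(1/r)$-approximation for the sets $V(x)$.*

**Proof:** Put $r'=11r$ and $T=\lceil N^{1-\varepsilon/2}\rceil$. Apply Lemma 3.1, with parameter $r'$ and the continuous measure, to the vectors $(a,1)\in R^{d+1}$. Weight one representative of each class by the size of the class. Output a $(1/r')$-approximation of the representatives for the sets $V(x)$, computed by (C). For sufficiently large $N_0$, the term $T(2\log T)^{d^{O(1)}}$ is $O(N)$, which gives the time bound.

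Suppose now that the coordinates are $L$-bit rationals, and fix $x$. Clearing denominators turns each $(a,1)$ into an integer vector $\hat a$ with entries at most $2^{O(dL)}$ in absolute value. The system
$$z(\hat a)\le-1\quad(a\in V(x)),\qquad z(\hat a)\ge1\quad(a\notin V(x))$$
is solved by $z=(Kx,1)$ for large $K$. By Cramer's rule, it has a solution with coefficients at most $2^{O(d^2L)}$ in absolute value. Changing each coefficient by up to $2^{-O(dL)}$ preserves all the signs. After scaling into the cube, we see that the forms $z$ that are negative exactly on the lifted $V(x)$ have measure at least $2^{-O(d^3L)}$.

For large $N_0$ this measure exceeds $2^{-T/r'}$. So one of these forms has $\mathrm{cr}(z)\le10N/r'$. A class whose cell is not crossed by $z$ lies inside $V(x)$ or is disjoint from it. Hence the weighted representatives estimate $|V(x)|$ to within $10N/r'$, and the total relative error is at most $11/r'=1/r$. □

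Clarkson's algorithm scans all constraints in each of its rounds. The following structure makes these scans unnecessary.

**Theorem 3.3** *Let $r\ge2$ be polynomial. Given $N\ge N_0$ real vectors, for a suitable $N_0=2^{d^{O(1)}}$, in deterministic time $O(d^{1+\varepsilon}N)$ we can either report failure or construct a subset $S$ of polynomial size and a data structure with the following property. For any form $x$ that is nonnegative on $S$, the structure lists a superset of $V(x)$ of size at most $N/r$. This takes time $O(N/r)+2^{d^{O(1)}}$, and $x$ is accessed only through $2^{d^{O(1)}}$ queries for its sign at a vector.*

*Failure does not occur if the coordinates are $L$-bit rationals with $L\le N^{1-\varepsilon}$.*

**Proof:** Put $r'=11dr$, and let $S$ be the output of Theorem 3.2 for $r'$. Intersect the cone of forms nonnegative on $S$ with each orthant. Let $\mathcal H$ contain one generator of every extreme ray of these $2^d$ pointed cones. It has $2^{d^{O(1)}}$ members. If it is empty, only $x=0$ can be queried and there is nothing to do.

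Apply Lemma 3.1 with parameter $r'$, the uniform measure on $\mathcal H$, and an integer $T>r'(1+\log|\mathcal H|)$ of polynomial size. Then $\mathrm{cr}(h)\le10N/r'$ for every $h\in\mathcal H$.

Let $U(h)$ be the union of the classes on whose cells $h$ is negative or has no constant sign. We store it as a list of classes. Clearly $V(h)\subseteq U(h)$. Report failure if some $U(h)$ has more than $11N/r'$ elements. If $S$ is a $(1/r')$-approximation, then $|V(h)|\le N/r'$, and this does not happen.

By Carathéodory's theorem, a form $x$ that is nonnegative on $S$ is a nonnegative combination of at most $d$ linearly independent forms $h_i\in\mathcal H$. We find them by trying all subsets. Membership of $x$ in such a cone is decided by its signs on $d$ suitable vectors. Now $V(x)\subseteq\bigcup_iU(h_i)$, and this union has at most $11dN/r'=N/r$ elements. □

## 4 Speeding up Clarkson's algorithm

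An *LP-type problem* [SW92] consists of a finite set $H$ of constraints and a function $w$ from subsets of $H$ to a linearly ordered set, subject to two axioms.

**Monotonicity.** If $F\subseteq G$, then $w(F)\le w(G)$.

**Locality.** If $F\subseteq G$, $w(F)=w(G)$ and $w(G\cup\{h\})>w(G)$, then $w(F\cup\{h\})>w(F)$.

From now on, a *basis* of $G$ is a minimal subset of $G$ with the same value. A constraint $h$ *violates* a basis $B$ if $w(B\cup\{h\})>w(B)$. The *combinatorial dimension* $D$ is the largest size of a basis.

We say that the problem is *linearized in dimension $d$* if the following conditions hold.

1. We have $D\le d$, and a set of at most $d$ constraints can be tested for being a basis in time $2^{d^{O(1)}}$.
2. Each constraint $h$ is given with a vector $a_h\in R^d$.
3. Each basis $B$ has at most $d$ associated forms, and $h$ violates $B$ exactly when one of them is negative at $a_h$.
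4. Given $B$ and any vector of $R^d$, the signs of these forms at the vector can be found in time $2^{d^{O(1)}}$.

The forms themselves need not be computed, which matters when the optimum is irrational.

The sets of violators are unions of at most $d$ halfspaces. By (B), such unions have a subsystem oracle of dimension $O(d^2)$. The main theorem of [CM92, Theorem 3.2] solves an LP-type problem with $v^{O(v)}$ operations and violation tests per constraint, where $v$ bounds both $D$ and the dimension of the oracle. Here this takes time at most $C$ per constraint, for some $C=2^{d^{O(1)}}$. We call it the *slow algorithm*.

Let $n=|H|$, and put $j=\lceil\log C\rceil$ and $n_1=n/(2d+2)^j$. We use Theorem 3.3 with $\varepsilon/2$ in place of $\varepsilon$ and with $r=4d^2(d+1)$. There is $n_0=2^{d^{O(1)}}$ such that $n\ge n_0$ implies $n_1\ge\max\{N_0,n^{1-\varepsilon/2}\}$. If $n<n_0$, we run the slow algorithm. Otherwise we call the following procedure on $H$.

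**Procedure** `FastLp`$(G)$

**Step 1.** If $|G|\le n_1$, return a basis of $G$ computed by the slow algorithm.

**Step 2.** Apply Theorem 3.3 to the vectors $a_h$, $h\in G$. On failure, abandon the whole recursion and run the slow algorithm on $H$. Otherwise let $S\subseteq G$ be the selected constraints, and set $W:=\emptyset$.

**Step 3.** Repeat the following $d$ times. Compute $B:=$ `FastLp`$(S\cup W)$. Query the data structure with each form of $B$, and add all listed constraints to $W$.

**Step 4.** Return `FastLp`$(S\cup W)$.

Correctness follows Clarkson's argument [Cla95]. No constraint of $S\cup W$ violates $B$. So the forms of $B$ are nonnegative on $S$, and all violators of $B$ in $G$ are added to $W$.

Fix a basis $B^*$ of $G$. If no element of $B^*$ violates $B$, repeated use of locality gives $w(B)=w(B\cup B^*)=w(G)$. Thus in each repetition, either $S\cup W$ already has value $w(G)$, or $W$ gains a new element of $B^*$. After $d\ge D$ repetitions we have $w(S\cup W)=w(G)$.

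For the running time, consider a call with $N=|G|>n_1$. Taking $N_0$ large enough, we may assume that $|S|\le N/(4d+4)$ and that the $2^{d^{O(1)}}$ time spent on sign queries is $O(N)$. The call makes at most $d^2$ queries to the data structure, so $|W|\le d^2N/r=N/(4d+4)$. It therefore does $O(d^{1+\varepsilon}N)$ work and makes $d+1$ recursive calls, each of size at most $N/(2d+2)$.

The calls at depth $i$ have total size at most $n/2^i$, and the depth is at most $j$. There are at most $(d+1)^j$ calls of the slow algorithm in Step 1, and together they take time at most $(d+1)^jCn_1\le n$. Apart from a possible final run of the slow algorithm on $H$, the total time is $O(d^{1+\varepsilon}n)$.

Suppose that the coordinates are $L$-bit rationals. If $L\le n^{1-\varepsilon}$, then $L\le n_1^{1-\varepsilon/2}$, and Step 2 never fails. So the slow algorithm is run on $H$ only if $n<n_0$ or $n<L^{1/(1-\varepsilon)}\le L^{1+2\varepsilon}$. In either case it takes time $2^{d^{O(1)}}L^{1+2\varepsilon}$. Halving $\varepsilon$ gives our main result.

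**Theorem 4.1** *For every fixed $\varepsilon>0$ there is a deterministic real RAM algorithm that finds an optimal basis of any LP-type problem with $n$ constraints that is linearized in dimension $d$. If the coordinates of the vectors $a_h$ are $L$-bit rationals, its running time is*
$$O(d^{1+\varepsilon}n)+2^{d^{O(1)}}L^{1+\varepsilon}.$$
*The algorithm need not know $L$. For arbitrary real vectors, it takes time $O(d^{1+\varepsilon}n)$ plus at most one run of the slow algorithm on the whole input.* □

For that final run, any other algorithm for the problem may be substituted.

## 5 Some applications

**Linear programming.** Restrict every subproblem to a box $[-M,M]^d$, where $M$ is symbolically large, and break ties lexicographically. Infeasible subproblems have value $\infty$. This is an LP-type problem with $D\le d+1$. The original program is unbounded exactly when its optimal objective value depends on $M$.

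Represent the constraint $a\cdot p\le b$ by the vector $(a,b)$. A feasible basis with optimum $p$ has the form $(a,b)\mapsto b-a\cdot p$, and an infeasible basis has the zero form. Bases and signs are computed by enumerating vertices. A run of the algorithm makes finitely many such tests, so all answers agree with those for one sufficiently large real $M$. The problem is therefore linearized in dimension $d+1$. Using the algorithm of [Cha18] for the final run, we obtain:

**Theorem 5.1** *For fixed $\varepsilon>0$, a linear program with $d$ variables and $n$ constraints with $L$-bit rational coefficients can be solved deterministically in $O(d^{1+\varepsilon}n)+2^{d^{O(1)}}L^{1+\varepsilon}$ operations. On arbitrary real input, the same algorithm takes $O(d)^{d/2}(\log d)^{3d}n$ operations.* □

**Enclosing balls and extremal ellipsoids.** For the smallest ball containing $n$ points, $D\le d+1$, and membership of $p$ in a ball is a linear condition on $(p,\|p\|^2,1)$.

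The two ellipsoid problems of [CM92, Section 4] are LP-type problems with $D\le d(d+3)/2$. For the smallest enclosing ellipsoid, membership of $p$ is linear in the $O(d^2)$ monomials of degree at most two in $p$. To avoid flat ellipsoids, we find $d+1$ affinely independent input points in time $O(d^2n)$ and include them in every subproblem.

For the largest inscribed ellipsoid, note that $\{c+Q^{1/2}u:\|u\|\le1\}$ lies in the halfspace $a\cdot p\le b$ exactly when
$$b-a\cdot c\ge0\quad\text{and}\quad(b-a\cdot c)^2-a^TQa\ge0.$$
These are two linear conditions on the monomials of degree at most two in $(a,b)$. To keep subproblems bounded, we always include the optimal bases of the $2d$ linear programs that minimize and maximize the coordinates. Theorem 5.1 finds them within the bound stated below.

In all three problems, the basis test and the sign queries are first-order sentences over the reals. They have polynomially many variables and polynomials, polynomial degree, and a bounded number of quantifier alternations. They can thus be decided in time $2^{d^{O(1)}}$ [Ren92]. Linearization multiplies the bit length by at most $O(d)$, so Theorem 4.1 applies.

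**Theorem 5.2** *Fix $\varepsilon>0$, and suppose that the input numbers are $L$-bit rationals. The smallest ball enclosing $n$ points in $R^d$ can be found deterministically in $O(d^{1+\varepsilon}n)+2^{d^{O(1)}}L^{1+\varepsilon}$ operations. In $O(d^{2+\varepsilon}n)+2^{d^{O(1)}}L^{1+\varepsilon}$ operations, one can deterministically find*

- *the minimum volume ellipsoid enclosing $n$ points that affinely span $R^d$, and*
- *the maximum volume ellipsoid in a bounded, full-dimensional intersection of $n$ halfspaces.*

*The ellipsoids are returned implicitly, by $O(d^2)$ constraints that determine them.* □

Two questions remain. One is whether the dependence on $L$ can be removed; it enters only through the volume estimate in Theorem 3.2. The other is whether the factor $2^{d^{O(1)}}$ in the additive term can be made polynomial while keeping the leading term.

## References

[AK04] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *Proc. 36th ACM Symposium on Theory of Computing*, 2004.

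[BCM99] H. Brönnimann, B. Chazelle, and J. Matoušek. Product range spaces, sensitive sampling, and derandomization. *SIAM Journal on Computing*, 28, 1999.

[BLS+99] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. Ziegler. *Oriented Matroids*, 2nd edition. Cambridge University Press, 1999.

[BLSS20] J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. In *Proc. 52nd ACM Symposium on Theory of Computing*, 2020.

[Cha18] T. M. Chan. Improved deterministic algorithms for linear programming in low dimensions. *ACM Transactions on Algorithms*, 14(3), 2018.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[CLM+15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Proc. Innovations in Theoretical Computer Science*, 2015.

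[CM92] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. Report B 92–18, Freie Universität Berlin, 1992. Journal version: *Journal of Algorithms*, 21:579–597, 1996. Theorem numbers refer to the report.

[CW89] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4:467–489, 1989.

[HKLM20] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. arXiv:2004.11380, 2020.

[HP98] X. Huang and V. Y. Pan. Fast rectangular matrix multiplication and applications. *Journal of Complexity*, 14:257–299, 1998.

[KLM18] D. Kane, S. Lovett, and S. Moran. Generalized comparison trees for point-location problems. arXiv:1804.08237, 2018.

[LR83] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23:171–185, 1983.

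[LTF26] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[Mat92] J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 8:315–334, 1992.

[Meg84] N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31:114–127, 1984.

[Ope26] OpenAI. Manuscript on strongly polynomial linear programming, 2026. Cited as described in [LTF26].

[Ren92] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 13:255–352, 1992.

[SW92] M. Sharir and E. Welzl. A combinatorial bound for linear programming and related problems. In *Proc. 9th Symposium on Theoretical Aspects of Computer Science*, LNCS 577, pages 569–579, 1992.
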